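# A Short Proof of the Sampling Bound for Hybrid Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract—** We revisit the recovery of a fixed, real, $k$-sparse signal of length $n$ from noiseless samples by the Hybrid Compressed Sensing (HCS) scheme of Abdolhosseini Moghadam and Radha, with continuously distributed random entries and exact arithmetic. We give a short proof of their bound $m\approx 3k\sqrt[3]{n/2k}$. Its probabilistic part consists of one union bound, the binomial theorem and Markov's inequality. For $0<\delta\le1$ and $108\,n\ln^3k\le\delta^6k^4$, we show that $(3+\delta)k\sqrt[3]{n/2k}+3$ real samples give perfect recovery with probability at least $1-1/k$. We also give a bound valid for all $2\le k\le n$, and prove the finer count of dense rows used in the original analysis. A restriction on $n$ is unavoidable: the original statement, read literally, fails at $n=2k^4$.

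**Index Terms—** Compressed sensing, sparse projections, tail bounds

## I. INTRODUCTION

Compressed sensing [1], [2] seeks to reconstruct a signal
$$x\in\mathbb R^n,\qquad \|x\|_0=k,$$
from $m<n$ linear samples $y=Px$. Dense matrices $P$ need few samples, but their usual solvers are expensive. This has motivated sparse matrices with complex entries, for which the phase of a sample locates an isolated non-zero coefficient [4], [5].

Hybrid Compressed Sensing [3] uses both kinds of rows. Its $m_c$ sparse complex rows resolve the blocks of $x$ that contain at most one non-zero, and its $m_r$ dense real rows resolve the rest. The main result of [3] (Lemma 2 there) is that $m=2m_c+m_r\approx3k\sqrt[3]{n/2k}$ real samples suffice with probability at least $1-2/k$. Later schemes such as SHO-FA [5] need only $O(k)$ samples, but they use other matrices and solvers and so do not imply this result.

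The only earlier proof we know is the sketch in [3]. It models the block loads as multinomial, finds the mix of rows from a Lagrange multiplier and a cubic equation, passes to independent Poisson loads [6], and applies Bennett's inequality.

In this paper, we keep the idea of [3] of counting blocks with two or more non-zeros, and remove all four of those steps. Each such block contains a pair of non-zeros, and pairs in different blocks are disjoint. A union bound over these pairs already gives the right constant and an exponential tail. The tools are classical. Counting disjoint witnesses appears in the work of Janson [7] and of Erdős and Tetali [8]. Deriving Chernoff bounds from probabilities of intersections is the method of Panconesi and Srinivasan [9]; see also [10], [11]. Our contribution is their application to HCS. The proof of the main result, Theorem 1, invokes no result from these papers or from [3].

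Section II describes HCS and gives an exact criterion for its success. Section III states the sample requirements. Section IV shows that the hypothesis printed in [3] must be corrected, and that our range of $n$ is essentially the largest possible. Section V concludes, and the proofs are in the Appendix.

## II. HYBRID SPARSE-DENSE PROJECTIONS

Throughout, $x\in\mathbb R^n$ is fixed and has $k\ge2$ non-zeros. As in [3], the sparsifying basis is the identity, the samples are noiseless, and arithmetic is exact. We write $[n]=\{1,\dots,n\}$ and $j=\sqrt{-1}$.

### A. HCS Projection Matrices

Let $w=\lceil n/m_c\rceil$ and $N=wm_c$, and pad $x$ with zeros to length $N$. (In [3], $m_c$ is assumed to divide $n$, so that $N=n$.) Choose a uniformly random partition of $[N]$ into *blocks* $M_1,\dots,M_{m_c}$ of size $w$, and phases $\phi_1,\dots,\phi_N$ uniform on $[0,\pi)$. The complex samples are
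$$y_i=\sum_{u\in M_i}x_ue^{j\phi_u},\qquad i\in[m_c].$$
The real samples are $P^{(r)}x$, where the entries of the $m_r\times N$ matrix $P^{(r)}$ have continuous distributions, for instance Gaussian. The partition, the phases and these entries are all independent.

### B. HCS Solver

The solver has two stages.

1. For each block $M_i$, look for $u\in M_i$ such that $y_ie^{-j\phi_u}$ is real. If there is one, assign this value to $x_u$ and zero to the rest of the block. Phases are thus compared modulo $\pi$, which allows negative coefficients.
2. Solve for the coefficients of the remaining blocks, using the real and imaginary parts of their complex samples together with the dense samples. Declare failure if the solution is not unique.

Call a block *crowded* if it contains at least two non-zeros, and let $X$ be the number of crowded blocks.

**Proposition 1.** *With probability one, HCS recovers $x$ if and only if $(w-2)X\le m_r$.*

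## III. ANALYSIS OF THE HCS SOLVER

Define
$$s=k\sqrt[3]{\frac{n}{2k}},\qquad \mu=\frac{k^2}{2s}=\sqrt[3]{\frac{k^4}{4n}},\qquad\text{so that}\quad n\mu=s^2. \tag{1}$$

The average case explains these quantities. Counting pairs, as in (3) below, gives $E(X)\le k^2/(2m_c)$. The average demand for dense rows is therefore at most $nk^2/(2m_c^2)=s^3/m_c^2$. By the inequality of arithmetic and geometric means, $2m_c+s^3/m_c^2$ is smallest at $m_c=s$, where it equals $3s$. The main result bounds the probability that a margin above this average is not enough.

**Theorem 1.** *Let $\delta>0$, $m_c\ge s$ and $m_cm_r\ge(1+\delta)s^2$. Then*
$$\Pr(\text{HCS fails})\le\min\left\{\exp\left(-\frac{\delta^2\mu}{2+\delta}\right),\ \frac{k^2}{2m_c}\right\}.$$

**Corollary 1.** *Take $m_c=\lceil s\rceil$ and $m_r=\lceil(1+\delta)s\rceil$, so that*
$$m\le(3+\delta)k\sqrt[3]{n/2k}+3.$$
*Then HCS recovers $x$ with probability at least*

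- *(a) $1-1/k$, if $0<\delta\le1$ and $108\,n\ln^3k\le\delta^6k^4$;*
- *(b) $1-2/k$, if $\delta>0$ and $n\ge k^7/32$;*
- *(c) $1-1/k$, for every $n\ge k$, if $\delta=\sqrt{2(\ln k)/\mu}+(\ln k)/\mu$.*

*The same probabilities hold for $m_c=\lceil(1+\delta)s\rceil$ and $m_r=\lceil s\rceil$.*

In particular, $(3+o(1))s$ samples suffice whenever $n\ln^3k=o(k^4)$.

The analysis in [3] also gives a finer count of dense rows, which is smaller than $s$. It is $(1-\alpha)(n-2m_c)$, where $\alpha$ is the probability that a given block is not crowded. (This is equation (12) of [3]. The expression $n-n\alpha-2\alpha m_c$ in its lemmas is a misprint.) There, $1-\alpha$ is approximated by $g(k/m_c)$, where
$$g(\lambda)=1-(1+\lambda)e^{-\lambda}. \tag{2}$$
Changing one inequality in our proof gives this count as well.

**Theorem 2.** *Let $\delta>0$, $p\ge1-\alpha$ and $m_r\ge(1+\delta)\,p\,(N-2m_c)$. Then HCS fails with probability at most $\exp\big(-\delta^2pm_c/(2+\delta)\big)$.*

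**Corollary 2.** *Let $n\ge2k$, $0<\delta\le1$ and $s\le m_c\le2s$. Suppose that either*

- *(a) $m_r\ge(1+\delta)\,g(k/m_c)(N-2m_c)$, or*
- *(b) $m_c\ge(1+\delta)s$ and $m_r\ge g(k/s)(N-2m_c)$.*

*Then HCS fails with probability at most $e^{-\delta^2\mu/17}$. If $n\ln^3k=o(k^4)$, this is at most $1/k$ for a suitable $\delta=o(1)$.*

Case (b) puts the margin on the complex rows, as [3] does.

As for complexity, with the phases sorted in advance the first stage makes $m_c$ binary searches in lists of length $w$. Subtracting the recovered coefficients from the dense samples takes $O(km_r)$ operations. The second stage solves one system of $m_r+2X\le m$ real equations.

## IV. SHARPNESS RESULTS

Lemma 2 of [3] is stated under the hypothesis $n\big(2(\alpha-\alpha^2)^2\ln k\big)^3\ll k^4$. This does not restrict $n$. Indeed, for $m_c\ge s$, both the exact and the approximate value of $1-\alpha$ are at most $k^2/(2s^2)$. The left side is then at most $2k^4(\ln k)^3/n^3$, which is always $o(k^4)$.

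That unrestricted statement cannot be proved, because it is false between the ranges (a) and (b) of Corollary 1.

**Proposition 2.** *Let $k\to\infty$.*

- *(a) Suppose $m_c\sim s$, $m_r\le(1+o(1))s$ and $ck^4/\ln^3k\le n\le(\frac1{32}-c)k^7$ for a fixed $c>0$. Then HCS fails with probability greater than $2/k$ for all large $k$.*
- *(b) Suppose $n=2k^4$, $s\le m_c\le4s/3$ and $m_r\le4s/3$. Then HCS fails with probability greater than $1/4$ for all large $k$.*

This gap does not affect the regime of fixed $k/n$ that motivates [3].

## V. CONCLUSION

We have shown that HCS succeeds exactly when the dense rows can supply $w-2$ equations for each crowded block, and that a union bound over pairs controls the number of such blocks. This proves the bound $m=(3+o(1))k\sqrt[3]{n/2k}$ for $n\ln^3k=o(k^4)$, with explicit constants and with failure probability $1/k$ in place of $2/k$. The argument works with the actual random partition and includes the rank condition that [3] takes for granted.

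## VI. APPENDIX

The first two proofs form the complete proof of Theorem 1.

**Proof of Proposition 1.** Fix the partition. For $u\in M_i$,
$$\operatorname{Im}\big(y_ie^{-j\phi_u}\big)=\sum_{v\in M_i\setminus\{u\}}x_v\sin(\phi_v-\phi_u).$$
If some $x_v$ in this sum is non-zero then, with the other phases fixed, the sum vanishes for at most two values of $\phi_v$. So, almost surely, $y_ie^{-j\phi_u}$ is real exactly when $x$ vanishes on $M_i\setminus\{u\}$, and in that case it equals $x_u$. The first stage therefore decodes the uncrowded blocks correctly and leaves the crowded ones.

Almost surely the phases are distinct; fix them. Each crowded block then gives two independent real equations in its own $w$ unknowns. Together these equations have a kernel of dimension $(w-2)X$. A fresh dense row is almost surely not orthogonal to a given non-zero vector, so each dense row lowers this dimension by one until it reaches zero. The true coefficients solve the system, and they are its only solution exactly when $m_r\ge(w-2)X$. ∎

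**Proof of Theorem 1.** By symmetry, we may regard the blocks as fixed and the support of $x$ as a uniform $k$-subset of $[N]$. Any $t$ given positions all lie in the support with probability $\binom kt/\binom Nt\le(k/N)^t$.

For $R\subseteq[m_c]$, let $A_R$ be the event that all blocks indexed by $R$ are crowded. This requires a pair of support positions in each of them. A union bound over the choices of pairs gives
$$\Pr(A_R)\le\binom w2^{|R|}\left(\frac kN\right)^{2|R|}\le\left(\frac{k^2}{2m_c^2}\right)^{|R|}\le\left(\frac{\mu}{m_c}\right)^{|R|}. \tag{3}$$
By the binomial theorem,
$$E\big[(1+\delta)^X\big]=\sum_{R\subseteq[m_c]}\delta^{|R|}\Pr(A_R)\le\left(1+\frac{\delta\mu}{m_c}\right)^{m_c}\le e^{\delta\mu}. \tag{4}$$
Since $w-2<n/m_c$, Proposition 1 and (1) show that failure requires $X>m_cm_r/n\ge(1+\delta)\mu$. Markov's inequality and $\ln(1+\delta)\ge2\delta/(2+\delta)$ now give
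$$\Pr\big(X>(1+\delta)\mu\big)\le\frac{e^{\delta\mu}}{(1+\delta)^{(1+\delta)\mu}}\le\exp\left(-\frac{\delta^2\mu}{2+\delta}\right). \tag{5}$$
Failure also requires some block to be crowded, which by (3) has probability at most $k^2/(2m_c)$. ∎

**Proof of Corollary 1.** Both choices of $(m_c,m_r)$ satisfy the hypotheses of Theorem 1. By (1), the condition in (a) says that $\delta^2\mu\ge3\ln k$, and the condition in (b) says that $\mu\le2/k$. In (c), we have $\delta(\delta\mu-\ln k)=\delta\sqrt{2\mu\ln k}\ge2\ln k$, so $\delta^2\mu\ge(2+\delta)\ln k$. ∎

**Proof of Theorem 2.** If $w\le2$, HCS almost surely succeeds, so let $w>2$. We sharpen (3) by the standard monotonicity argument for sampling without replacement (cf. [12]).

Let $i\notin R$. Given that $M_i$ contains $t$ support positions, the others form a uniform $(k-t)$-subset of $[N]\setminus M_i$. Deleting a random element of a uniform subset leaves a uniform subset, and creates no crowded block. Hence the conditional probability of $A_R$ is non-increasing in $t$, and
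$$\Pr(A_R\mid M_i\text{ is crowded})\le\Pr(A_R).$$
By induction, $\Pr(A_R)\le(1-\alpha)^{|R|}\le p^{|R|}$. Failure requires $X>m_r/(w-2)\ge(1+\delta)pm_c$, so (4) and (5) apply with $pm_c$ in place of $\mu$. ∎

**Proof of Corollary 2.** Put $\lambda=k/m_c\le k/s\le1$. We first check that the approximation (2) can only overestimate $1-\alpha$. We use two classical facts, needed nowhere else:

- A hypergeometric variable has the law of a sum of independent Bernoulli variables [13].
- If $H$ is a sum of $t$ independent Bernoulli variables and $E(H)=\lambda\le1$, then $\Pr(H\le1)\ge\Pr(\mathrm{Bin}(t,\lambda/t)\le1)$ [14, Theorem 4].

The number of non-zeros in a block is hypergeometric with mean $\lambda$. Adding identically zero summands and letting $t\to\infty$ gives $1-\alpha\le g(\lambda)$.

In case (a), apply Theorem 2 with $p=g(\lambda)\ge\lambda^2/(2e)$. Then $pm_c\ge\mu/(2e)$, and $2e(2+\delta)<17$. In case (b), note that $g$ is increasing and convex on $[0,1]$, with $g(0)=0$. Thus $g(k/s)\ge(1+\delta)g(k/m_c)$, and case (a) applies. For the last assertion, take $\delta=\sqrt{17(\ln k)/\mu}$. ∎

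**Proof of Proposition 2.** Write $b=m_c$ and $\nu=k^2/(2b)$. In both parts, $\nu=O(\ln k)$ and $w=\Omega(k^2/\ln^2k)$. For an integer $r=O(\ln k)$, count the supports that meet $r$ blocks twice and $k-2r$ blocks once. Using $\binom{bw}{k}\le(bw)^k/k!$, we get
$$
\begin{aligned}
\Pr(X=r)&\ge\binom br\binom{b-r}{k-2r}\binom w2^rw^{k-2r}\Big/\binom{bw}k\\
&\ge\frac{\nu^r}{r!}\Big(1-\frac1w\Big)^r\prod_{i=0}^{2r-1}\Big(1-\frac ik\Big)\prod_{i=0}^{k-1}\Big(1-\frac ib\Big)\\
&=(1-o(1))\,e^{-\nu}\frac{\nu^r}{r!}.
\end{aligned}\tag{6}
$$
The last step holds because $r/w$, $r^2/k$, $k/b$ and $k^3/b^2$ all tend to zero.

(a) Extra dense rows can only help, so assume $m_r\sim s$. Then $m_r/(w-2)\sim\mu\sim\nu$, and HCS fails when $X$ equals $r=\lfloor m_r/(w-2)\rfloor+1$. By passing to subsequences, it is enough to treat three cases.

- If $\nu\to0$, then eventually $r=1$ and (6) is $(1-o(1))\mu$. This exceeds $2/k$, because the upper bound on $n$ gives $\liminf k\mu>2$.
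- If $\nu$ has a finite positive limit, then $r$ is bounded and (6) is bounded away from zero.
- If $\nu\to\infty$, then $r\sim\nu$. By Stirling's formula, (6) is $e^{-o(\nu)}=k^{-o(1)}$.

(b) Here $s=k^2$ and $w\ge3k^2/2$. For large $k$ we have $w-2>m_r$, so a single crowded block causes failure. Since $3/8\le\nu\le1/2$, we have $\nu e^{-\nu}>0.257$, and (6) with $r=1$ completes the proof. ∎
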